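# How Many Letters Defeat Impossibility: Identity Effects for SGD with Distributed and Noisy Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Impossibility theorems show that networks trained by stochastic gradient descent (SGD) cannot extend the rule "the two letters match" to unseen one-hot or one-cold letters. We determine how far this obstruction extends to distributed encodings. Our alphabet consists of all binary vectors of length $n$ with $b\le n/2$ active bits. We allow any architecture whose first layer is fully connected and initialized with zeros or independent Gaussians.

For every $n$ and $b$, we find up to an absolute constant the least number of training letters from which such a learner can classify every word. For $b=n^{\alpha+o(1)}$ with $0<\alpha<1/2$, this number is asymptotic to $\lceil\rho\rceil n/b$, where $\rho=2(1-\alpha)/(1-2\alpha)$, provided $\rho$ is not an integer. The same formulas hold for the metric dimension of the Johnson graph. For learners with polynomial Lipschitz constants, Gaussian noise of inverse-polynomial to polynomial size saves a factor of order $n/b^2$ in this range, but only a constant factor when $b\ge n^{1/2+\epsilon}$. The upper bounds are attained by one specific shallow network in polynomially many gradient steps.

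# Chapter 1. Introduction

Neural networks are routinely trusted with inputs that they never met in training. A very simple test of that trust is to show a learner that AA and BB are good words while AB and BA are bad, and then to ask about YY and YZ.

Brugiapaglia, Liu and Tupper [5] explained why a network can fail this test. Let $\tau$ exchange the unseen letters Y and Z in the second position. If its matrix $T$ is orthogonal, as it is for one-hot letters, then SGD gives YY and YZ identically distributed ratings. Glickman [13] extended this in two directions. He proved that $T$ is also orthogonal for one-cold letters [13, Theorem 2.12]. For smooth models started at zero, he bounded the difference in ratings by a multiple of $\|T^\top T-I\|_F$ [13, Theorem 3.4]. His experiments show two ways to improve generalization: use an intermediate number of active bits, or add noise to the encoding.

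## 1.1 Objectives

We ask how much impossibility survives these two remedies. Take the alphabet of all $N=\binom nb$ vectors with $b\le n/2$ active bits. Let $m^*(n,b)$ be the least number of training letters from which some SGD learner, in the sense of Section 2.3, classifies each word correctly with probability above $1/2$. The training letters, architecture and training time may all be chosen freely. An impossibility theorem covering this whole class therefore holds below $m^*$ and fails at $m^*$.

We prove three results.

1. **The order of the threshold** (Theorem 3.6). For all $n$ and $b$,
$$m^*(n,b)\asymp \frac{\log N}{\mathcal H(b^2/n)},\qquad \mathcal H(\lambda):=\log(1+\lambda)+\lambda\log(1+1/\lambda).$$
The best number of active bits is of order $\sqrt n$, where $m^*\asymp\sqrt n\log n$.

2. **The leading constant for sparse encodings** (Theorem 3.9, our main result). For $b=n^{\alpha+o(1)}$ with $0<\alpha<1/2$, the constant is an integer-valued step function of $\alpha$. We determine it everywhere except at the jumps.

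| Exponent $\alpha$ | Asymptotic value of $m^*(n,b)$ |
|---|---|
| $0<\alpha<1/4$ | $3n/b$ |
| $1/4<\alpha<1/3$ | $4n/b$ |
| $1/3<\alpha<3/8$ | $5n/b$ |
| $\frac{r-3}{2r-4}<\alpha<\frac{r-2}{2r-2}$, integer $r\ge3$ | $rn/b$ |

3. **The value of noise** (Theorem 3.13). Add Gaussian noise of inverse-polynomial to polynomial size, and allow a sufficiently large polynomial Lipschitz constant. With high probability, the required number of letters is then of order $\log N/\log n$. For fixed $\epsilon>0$, noise thus saves a polynomial factor when $b\le n^{1/2-\epsilon}$ and only a constant factor when $b\ge n^{1/2+\epsilon}$.

The lower bounds apply to networks of any depth and width, including ReLU networks, but not to Adam. The upper bounds use a linear layer followed by a Gaussian output unit.

## 1.2 Outline

Chapter 2 reviews earlier work and turns orthogonality of $\tau$ into a question about set intersections. Chapter 3 constructs the successful learner, counts the letters required, and then adds noise. Chapter 4 lists what remains open.

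# Chapter 2. Background

We fix notation in Section 2.1 and discuss related work in Section 2.2. Sections 2.3 and 2.4 describe the learners and the encodings.

## 2.1 Basic Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1_A$ for the indicator vector of a set $A$. Unmarked norms are Euclidean or operator norms, and unmarked logarithms are natural. The relation $x\asymp y$ means that $x/y$ lies between two positive constants, which are absolute unless stated otherwise.

## 2.2 Literature Review

**Identity effects.** Besides [5, 13], failure of multilayer perceptrons on unseen symbols is proved in [4]. Rotation invariance is also a standard source of sample lower bounds [21]. Tong and Pehlevan [19] study how many Gaussian training symbols give good average accuracy, and emphasize hidden units with opposite weights on the two letters. Our learner finds weights of this kind. Its analysis exploits a large first gradient step, an idea used for example in [7].

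**Metric dimension.** Our question leads to the metric dimension $\beta(n,b)$ of the Johnson graph. This is known exactly for $b\le2$; see [2]. Bailey et al. [1] prove $\beta(n,b)\le b(n+1)/(b+1)$ and record a lower bound of about $2n/b$ for $n>\binom{b+1}2$. Drera and Spiga [8], whose paper we have seen only in excerpt, recently revisited $\beta$ as an invariant of permutation groups.

Finding $\beta$ is a coin-weighing problem in which every weighing contains exactly $b$ coins. Theorem 3.6 adapts the classical counting and random-selection arguments [9, 14] to this constraint. Similar constraints have been studied in Boolean group testing [12]. We know of no earlier determination of the leading constant of $\beta(n,n^\alpha)$ for $0<\alpha<1/2$.

**Short dependencies.** Feige [10] conjectured how many edges force a hypergraph to have a short linear dependency modulo 2. This *hypergraph Moore bound* was proved up to logarithms in [15, 16, 17]; see [3, 18] for the most recent work. We need a dependency over the integers with coefficients $\pm1$, which a dependency modulo 2 does not supply.

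Our Proposition 3.8 borrows the Kikuchi graph method and hypergraph decomposition of [15, 16], the deletion step of [16], and the path counting of [17]. We add signed states and a random orientation, which keep the coefficients in $\{0,\pm1\}$.

## 2.3 The Setting

An encoding assigns a vector $v_Y\in\mathbb R^n$ to each of $N\ge2$ letters. The word $w_{YZ}=(v_Y,v_Z)$ is *good*, with rating 1, if $Y=Z$. Otherwise it is *bad*, with rating 0. A dataset $D$ *over* a set $S$ of training letters is a nonempty finite list of rated words whose letters lie in $S$.

As in [5, 13], an *SGD learner* has the factorizable form
$$L(D,w)=\Phi(B_k,C_kw)\in[0,1].$$
Its parameters result from $k$ gradient steps, of sizes $\theta_t$, on the objectives
$$\sum_{(w,y)\in D_t}\ell(\Phi(B,Cw),y)+\kappa\big(\mathcal R(B)+\|C\|_F^2\big),\qquad \kappa\ge0.$$
The batches $D_t$ may be all of $D$. The entries of $C_0$ are independent centred Gaussians with a common variance, possibly zero. The matrix $C_0$ is independent of the other random choices, namely $B_0$, the batches and the step sizes. Gradients are computed by the chain rule, with any fixed convention where a derivative does not exist.

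**Definition 2.1.** A learner *generalizes* if, for all distinct letters $Y,Z$,
$$P\big(L(D,w_{YY})>\tfrac12\big)>\tfrac12\quad\text{and}\quad P\big(L(D,w_{YZ})\le\tfrac12\big)>\tfrac12 .$$

We use the following form of the impossibility theorem.

**Lemma 2.2** (after [5, Theorems 1 and 4])**.** *If an orthogonal matrix $T$ fixes every training word, then every SGD learner satisfies $L(D,Tw)\stackrel d=L(D,w)$ for all $w\in\mathbb R^{2n}$.*

*Proof.* The update of $C$ is
$$C_{t+1}=(1-2\theta_t\kappa)C_t-\theta_t\sum_{(w,y)\in D_t}g_{w,y}\,w^\top .$$
The vectors $g_{w,y}$ and the update of $B$ depend on $C_t$ only through its products with training words. These words satisfy $Tw=w$ and $w^\top T=w^\top$. By induction, starting from $(B_0,C_0T)$ therefore produces the iterates $(B_t,C_tT)$. Since $C_0T\stackrel d=C_0$, the claim follows. □

## 2.4 Distributed Encodings and the Orthogonality of τ

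In the *distributed encoding*, the letters are all $b$-subsets $Y$ of $[n]$, and $v_Y=\mathbf 1_Y$. Call distinct letters $Y,Z$ *twins* for $S$ if $|A\cap Y|=|A\cap Z|$ for all $A\in S$. A letter with a twin cannot belong to $S$, because $|Y\cap Z|<b=|Y\cap Y|$.

**Proposition 2.3.** *Distinct letters $Y,Z$ are twins if and only if some orthogonal matrix exchanges $v_Y$ and $v_Z$ and fixes every training letter. In that case $L(D,w_{YY})\stackrel d=L(D,w_{YZ})$ for every SGD learner and every dataset over $S$.*

*Proof.* Such a matrix preserves inner products, so its existence makes $Y,Z$ twins. Conversely, for twins the vector $d=v_Y-v_Z$ is orthogonal to every training letter and to $v_Y+v_Z$. Hence the reflection $O=I-2dd^\top/\|d\|^2$ has the required properties. Apply Lemma 2.2 to $T=\operatorname{diag}(I,O)$. □

For $b=1$ or $b=n-1$, any two unseen letters are twins, which recovers the one-hot and one-cold theorems. Taking complements preserves twins, and from now on we assume $1\le b\le n/2$.

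Call $(J,J')$ an *admissible pair of size $s$* if $J,J'\subseteq[n]$ are disjoint and $1\le |J|=|J'|=s\le b$. Since $n\ge2b$, these are exactly the pairs $(Y\setminus Z,Z\setminus Y)$ arising from distinct letters. Put
$$\Delta_A(J,J')=|A\cap J|-|A\cap J'|.$$

**Definition 2.4** ([1, 6])**.** A set $S$ is *resolving* if there are no twins, that is, if no admissible pair has $\Delta_A=0$ for all $A\in S$. It is *doubly resolving* if no admissible pair has $\Delta_A$ constant on $S$. The least sizes of such sets are $\beta(n,b)$ and $\psi(n,b)$, respectively.

Finally, $m^*(n,b)$ is the least $|S|$ for which some SGD learner generalizes from some dataset over $S$.

# Chapter 3. The Reach of Impossibility

Section 3.1 places $m^*$ between $\beta$ and $\psi$, and Section 3.2 finds their common order. Section 3.3 proves the combinatorial estimate needed for the main theorem in Section 3.4. Section 3.5 treats noise.

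## 3.1 A Learner That Succeeds

We work with a general encoding here, so that the result also applies to noisy letters.

**Definition 3.1.** For $\gamma>0$, the set $S$ is *$\gamma$-separating* if for all $Y\ne Z$ there are $A,A'\in S$ with
$$|\langle v_A-v_{A'},\,v_Y-v_Z\rangle|\ge\gamma .$$

**Theorem 3.2.** *Suppose that all letters have norm at most $R$ and that $S$ is $\gamma$-separating, with $|S|=m$. Let $M\ge400mR^2/\gamma$ be an integer. Train the model*
$$w\mapsto\exp(-\|Cw\|^2),\qquad C\in\mathbb R^{32n\times2n},$$
*on the binary cross-entropy summed over all $m^2$ words over $S$. Use $k=M^{12}$ full-batch steps of size $1/(8mR^2)$ and a Gaussian initialization of suitable variance.*

*With probability at least $1-2e^{-n}$, all good words over the whole alphabet receive ratings at least $1-M^{-2}$, all bad words receive ratings at most $e^{-M^2}$, and the rating function is $(M^5/R)$-Lipschitz.*

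*Proof.* Replace $v_Y$ by $v_Y/(2R)$, $C$ by $2RC$, and $\gamma$ by $\gamma/(4R^2)$. The step size becomes $1/(2m)$, and now $\gamma\le1$ and $M\ge100m/\gamma$. Every word has norm at most 1. Separation gives $\|v_Y-v_Z\|\ge\gamma$ for $Y\ne Z$, so every bad word has norm at least $\gamma/2$.

Put $\varepsilon=\gamma^2/(144mM)$, and give the entries of $C_0$ standard deviation $\varepsilon/(2\sqrt{2n})$. With probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $n_1\times n_2$ matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ [20, Corollary 5.35]. Taking $t=\sqrt{2n}$, we may assume that the singular values of $C_0$ lie in $[\varepsilon,3\varepsilon]$.

A good word contributes $\|Cw\|^2$ to the loss, and a bad word contributes $-\log(1-e^{-\|Cw\|^2})$. Thus $C_{t+1}=C_t(Q+W_t)$, where
$$Q=I-\frac1m\sum_{A\in S}w_{AA}w_{AA}^\top,\qquad W_t=\frac1m\sum_{\substack{A,A'\in S\\A\ne A'}}\frac{w_{AA'}w_{AA'}^\top}{\exp(\|C_tw_{AA'}\|^2)-1}.$$
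Note that $0\preceq Q\preceq I$. Since $z\le e^z-1\le2z$ on $[0,1]$, every bad word $w$ satisfies
$$\frac1{18\varepsilon^2}\le\frac1{\exp(\|C_0w\|^2)-1}\le\frac4{\varepsilon^2\gamma^2}.\tag{3.1}$$
We first study $\bar C_t=C_0(Q+W_0)Q^{t-1}$ for $t\ge1$. This sequence ignores the bad words after the first step.

*Bad words.* Let $Y\ne Z$, put $x=Q^{t-1}w_{YZ}$, and choose $A,A'$ as in Definition 3.1. The vector $w_{AA'}-w_{A'A}$ is orthogonal to every good word, so $Q$ fixes it. Therefore
$$|\langle w_{AA'}-w_{A'A},x\rangle|=|\langle v_A-v_{A'},v_Y-v_Z\rangle|\ge\gamma .$$
Hence some bad training word $w$ has $|\langle w,x\rangle|\ge\gamma/2$. Using $\|x\|\le1$ and (3.1), we get
$$\|\bar C_tw_{YZ}\|\ge\varepsilon\,x^\top(Q+W_0)x\ge\frac{\gamma^2}{72m\varepsilon}=2M.\tag{3.2}$$

*Good words.* The vector $x=Q^{k-1}w_{YY}$ has two equal halves, so $\langle w_{AA'},x\rangle=\frac12\langle w_{AA}+w_{A'A'},x\rangle$. For $A\in S$,
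$$\langle w_{AA},x\rangle^2\le m\,x^\top(I-Q)x\le m\max_{0\le z\le1}(1-z)z^{2k-2}\le m/k .$$
Our parameters satisfy $12m^{3/2}/(\varepsilon\gamma^2)=1728m^{5/2}M/\gamma^4\le M^5/4$. By (3.1),
$$\|\bar C_kw_{YY}\|\le3\varepsilon\Big(1+\frac{4m}{\varepsilon^2\gamma^2}\sqrt{\frac mk}\Big)\le\frac1{2M}.\tag{3.3}$$

*The actual iterates.* The error $E_t=C_t-\bar C_t$ satisfies $E_1=0$ and $E_{t+1}=E_tQ+C_tW_t$. While $\|E_t\|\le1$, inequality (3.2) gives $\|C_tw\|\ge M$ for every bad word. Hence
$$\|C_tW_t\|\le m\sup_{z\ge M}\frac z{e^{z^2}-1}\le me^{-M}.$$
Since $M\ge100$, induction gives $\|E_t\|\le M^{13}e^{-M}\le1/(2M)$ for all $t\le k$.

By (3.2) and (3.3), $\|C_kw\|$ is at least $M$ on bad words and at most $1/M$ on good words. This gives the stated ratings. Finally,
$$\|C_k\|\le1+3\varepsilon\big(1+4m/(\varepsilon^2\gamma^2)\big)\le M^5,$$
and $y\mapsto e^{-\|y\|^2}$ is 1-Lipschitz. Undoing the rescaling completes the proof. □

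**Corollary 3.3.** $\beta(n,b)\le m^*(n,b)\le\psi(n,b)$.

*Proof.* The first inequality is Proposition 2.3. A doubly resolving set is 1-separating, because the inner products are integers. So Theorem 3.2 applies with $R=\sqrt b$ and $M=400mb$, and $1-2e^{-n}>1/2$ for $n\ge2$. □

## 3.2 The Order of the Threshold

We need two ways of choosing training letters. The first uses random partitions, as in Gallager's codes [11].

**Lemma 3.4.** *Suppose that $4b^2\le n$ and that the integer $r\ge2$ satisfies $(en/b)^2(2b^2/n)^r\le1/2$. Then $\psi(n,b)\le rn/b$.*

*Proof.* Order $[n]$ uniformly at random and cut it into $\lfloor n/b\rfloor$ full blocks of size $b$ and one smaller, possibly empty, block. Do this $r$ times independently, and let $S$ consist of all full blocks.

Fix an admissible pair of size $s$. A nonzero constant value of $\Delta_A$ on $S$ is impossible, since $J$ or $J'$ would have to meet $\lfloor n/b\rfloor>b$ disjoint blocks.

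Suppose that $\Delta_A=0$ on the full blocks of one partition. The same is then true on the remaining block, so some bijection $J\to J'$ keeps each element in its own block. For a fixed bijection, reveal the positions one matched pair at a time. Each pair lands in a common block with conditional probability at most $(b-1)/(n-2b+1)\le2b/n$. The event therefore has probability at most $s!(2b/n)^s\le(2sb/n)^s$.

The probability that $S$ is not doubly resolving is thus at most
$$\sum_{s=1}^b\Big[\Big(\frac{en}s\Big)^2\Big(\frac{2sb}n\Big)^r\Big]^s\le\sum_{s=1}^b2^{-s}<1,$$
because the bracket is nondecreasing in $s$. □

The second construction uses independent letters and the following estimate.

**Lemma 3.5.** *There is an absolute constant $c_0>0$ such that, for a uniformly random letter $A$, every admissible pair of size $s$, and every integer $z$,*
$$P(\Delta_A=z)\le(1+sb/n)^{-c_0}.$$

*Proof.* Match $J$ with $J'$, and let $\xi$ count the matched pairs with exactly one element in $A$. Each pair is counted with probability $p_0=2b(n-b)/(n(n-1))\ge b/n$. So $\mu:=E\xi\ge sb/n$.

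If $s\ge2$, then $n\ge4$, and two given pairs are both counted with probability
$$\frac{4b(b-1)(n-b)(n-b-1)}{n(n-1)(n-2)(n-3)}\le p_0^2\Big(1+\frac{20}n\Big).$$
Hence $\operatorname{Var}\xi\le\mu+20\mu^2/n\le11\mu$, which also holds for $s=1$. Cantelli's inequality gives $P(\xi\le\mu/2)\le44/(44+\mu)$.

Conditionally on which pairs are counted, $\Delta_A$ is a sum of $\xi$ independent uniform signs. Such a sum takes any one value with probability at most $(1+\xi)^{-1/2}$. Therefore
$$P(\Delta_A=z)\le g(\mu):=\frac{44+\mu\max(2,1+\mu/2)^{-1/2}}{44+\mu}.$$
The function $-\log g(\mu)/\log(1+\mu)$ is positive and continuous on $(0,\infty)$, with positive limits at both ends. Let $c_0$ be its infimum. □

**Theorem 3.6.** *There is an absolute constant $c$ such that, for all $1\le b\le n/2$,*
$$\frac{\log N}{\mathcal H(b^2/n)}\le\beta(n,b)\le m^*(n,b)\le\psi(n,b)\le c\,\frac{\log N}{\mathcal H(b^2/n)}.$$
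*Moreover, for every $S$, the fraction of letters without a twin is at most $|S|\,\mathcal H(b^2/n)/\log N$.*

*Proof.* Put $\lambda=b^2/n$ and let $Y$ be a uniformly random letter. Each $|A\cap Y|$ is a nonnegative integer with mean $\lambda$. Its entropy is at most that of the geometric law with the same mean, which is $\mathcal H(\lambda)$. So the vector $(|A\cap Y|)_{A\in S}$ has entropy at most $|S|\mathcal H(\lambda)$. Each letter without a twin contributes $(\log N)/N$ to this entropy. This proves the last assertion and the lower bound.

For the upper bound, note that $\log N\asymp b\log(en/b)$.

• *Case 1: $\lambda\le1/4$.* Here $2\lambda\le\sqrt\lambda$, so Lemma 3.4 applies with $r=\lceil6\log(en/b)/\log(1/\lambda)\rceil$. Since $en/b\ge1/\lambda$, it gives
$$\psi\le\frac{7b\log(en/b)}{\lambda\log(1/\lambda)}.$$
This suffices, because $\mathcal H(\lambda)\le3\lambda\log(1/\lambda)$.

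• *Case 2: $\lambda>1/4$.* Put
$$\phi(s)=\frac{s\log(en/s)}{\log(1+sb/n)},\qquad m=\Big\lceil\frac3{c_0}\max_{1\le s\le b}\phi(s)\Big\rceil,$$
and draw $m+1$ independent uniform letters. Condition on the first and apply Lemma 3.5 to the others. The probability that the letters are not doubly resolving is at most
$$\sum_{s=1}^b(en/s)^{2s}(1+sb/n)^{-c_0m}\le\sum_{s=1}^b(en/s)^{-s}<1 .$$

We claim that $\phi(s)=O(\phi(b))$ for $1\le s\le b$. Both $s\log(en/s)$ and $s/\log(1+sb/n)$ increase with $s$. If $b\le n^{2/3}$, the claim follows from $\log(en/s)\le3\log(en/b)$.

If $b>n^{2/3}$, let $s_0=bn^{-1/6}$. Then $s_0b/n\ge\sqrt\lambda$, so $\log(1+s_0b/n)\ge\frac12\log(1+\lambda)$. It follows that $\phi(s)\le2\phi(b)$ for $s\ge s_0$, and $\phi(s)\le2n^{-1/6}\log(en)\phi(b)$ for $s<s_0$. This proves the claim.

Since $\phi(b)\ge1$, we obtain $\psi=O(\phi(b))$. The bound $\mathcal H(\lambda)\le6\log(1+\lambda)$ finishes this case. □

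**Remark 3.7.** The theorem says that
$$m^*\asymp\sqrt n\,\log(en/b)\,\frac{\sqrt\lambda}{\mathcal H(\lambda)}.$$
The last factor is bounded below and diverges as $\lambda\to0$ or $\lambda\to\infty$. Also $m^*=\Omega(n^{2/3}/\log n)$ when $b>n^{2/3}$. Hence $\min_bm^*(n,b)\asymp\sqrt n\log n$, and this order is attained exactly when $b\asymp\sqrt n$.

The obstruction is not confined to rare letters. With $o(m^*)$ training letters, almost every letter has a twin.

## 3.3 A Signed Moore Bound

Entropy does not give the correct leading constant. To find it, we show that a large family of small sets must contain two small subfamilies covering each point equally often.

**Proposition 3.8.** *For each integer $r\ge2$ there is a constant $c_r$ with the following property. Let $m,b$ be positive integers, put $\Lambda=\log_2(4m+1)$, and assume $100r\Lambda\le b\le m$. Any family of*
$$\nu\ge c_r\,b\,(m\Lambda/b)^{r/2}$$
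*distinct $r$-subsets of $[m]$ contains disjoint subfamilies $\mathcal J,\mathcal J'$ with*
$$1\le|\mathcal J|=|\mathcal J'|\le b,\qquad\sum_{e\in\mathcal J}\mathbf 1_e=\sum_{e\in\mathcal J'}\mathbf 1_e .$$

*Proof.* Call the given sets *edges*, and put
$$p=\frac b{100m\Lambda},\qquad h=\lfloor b/2\rfloor,\qquad\delta=8^{-r-1}.$$
Then $p\le1/100$ and $pm\ge r$. Choose $c_r$ large enough that the hypothesis implies
$$\frac{\delta}{8r2^r}\,\nu p^{r/2}\ge16b.\tag{3.4}$$

*Step 1: Grouping the edges.* Let $t_j=1+\lceil\delta p^{j-r/2}\rceil$. Run through the stages $j=r-1,\dots,1$. At stage $j$, as long as some $j$-set $U$ lies in at least $t_j$ remaining edges, remove exactly $t_j$ of these edges as a *group* with *core* $U$.

At the end, at most $m(t_1-1)\le2mp^{1-r/2}\le\nu/2$ edges remain, by (3.4). So some stage $j$ removed at least $\nu/(2r)$ edges. Keep only the groups of that stage, and put $q=r-j$ and $u=\lfloor q/2\rfloor$.

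Let $e,f$ be distinct edges of a group with core $U$. Suppose that $U'\supseteq U$ lies in $e$ or in $f$, and that $|U'|=j+s$ with $0\le s\le u$. Then
$$\#\{g\notin\{e,f\}\text{ in this group}:U'\subseteq g\}\le t_{j+s}-2\le\delta p^{j+s-r/2}.\tag{3.5}$$
For $s=0$, this follows from the size of the group. For $s\ge1$, we have $j<j+s\le r-1$, so stage $j+s$ had already ended when the group was formed. Thus at most $t_{j+s}-1$ of its edges contain $U'$, and one of them is $e$ or $f$.

Split each group as evenly as possible into *left* and *right* edges. A *label* is a pair $(e,f)$ consisting of a left and a right edge of the same group. Each group has at least $t_j(t_j-1)/4$ labels, so the total number of labels is at least
$$\frac{\nu}{8r}\,\delta p^{j-r/2}.\tag{3.6}$$

*Step 2: A graph of signed states.* Let $\Omega=[m]\times\{1,2\}$. For an edge $e$ with core $U$, set $\hat e=(e\setminus U)\times\{1\}$ if $e$ is left, and $\hat e=(e\setminus U)\times\{2\}$ if $e$ is right. Fix a subset $e^-\subseteq\hat e$, of size $u$ for a left edge and $q-u$ for a right edge.

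A *state* is a vector $x\in\{-1,0,1\}^\Omega$, and $|x|$ is the size of its support. Its *weight* is $p^{|x|}(1-2p)^{2m-|x|}$. The weights form a product probability distribution.

Let $(e,f)$ be a label. Suppose that $x$ equals $-1$ on $e^-\cup f^-$ and $0$ on the rest of $\hat e\cup\hat f$. We then draw a *link* with this label from the *tail* $x$ to the *head* $x+\mathbf 1_{\hat e}+\mathbf 1_{\hat f}$. Each end has at least $u$ nonzero entries in each of $\hat e$ and $\hat f$, and exactly $q$ in their union. The two ends therefore have the same weight, which we also assign to the link.

Call the link *clean* if

(a) $|x|\le20pm$, and

(b) for every other edge $g$ of the same group, fewer than $u$ points of $\hat g$ lie in $\operatorname{supp}(x)\cup\hat e\cup\hat f$.

Two distinct clean links that meet at a state $y$ have disjoint labels. First, their labels cannot be equal. A label and either end determine a link, and $y$ cannot be both a tail and a head for the same label: a tail has an entry $-1$ in $\hat e\cup\hat f$, while a head has none. Second, suppose that the labels share exactly one edge. Then one label is $(e,f)$ and the other contains a further edge $g$ of the same group. The state $y$ has at least $u$ nonzero entries in $\hat g$, which violates (b) for the first link.

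Now fix a label $(e,f)$, and draw a random state conditioned on being a tail for it. The mean of $|x|$ is at most $r+4pm\le5pm$. So (a) fails with probability at most $1/4$.

If (b) fails, some $u$-subset $G$ of some $\hat g$ lies in $\operatorname{supp}(x)\cup\hat e\cup\hat f$. The set $G_0=G\cap(\hat e\cup\hat f)$ lies in $\hat e$ or in $\hat f$, so there are at most $2^r$ choices for it. Given $G_0$ of size $s$, inequality (3.5) leaves at most $\delta p^{j+s-r/2}$ choices of $g$, and then there are at most $2^r$ choices of $G$. The entries in $G\setminus G_0$ are all nonzero with probability $(2p)^{u-s}\le2^rp^{u-s}$. Thus (b) fails with probability at most
$$8^r\delta\,p^{\,j+u-r/2}\le\tfrac18,$$
since $j+u-r/2\ge(j-1)/2\ge0$.

The clean links with a given label therefore have total weight at least $\frac12p^q(1-2p)^q\ge2^{-r}p^{r-j}$. By (3.4) and (3.6), all clean links together have weight at least $16b\ge32h$.

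*Step 3: Pruning and orienting.* Keep only clean links, and repeatedly delete any state with fewer than $32h$ remaining links. Deleting a state removes links whose total weight is less than $32h$ times its own. The state weights sum to 1, so a nonempty set $X$ of states survives. Each has at least $32h$ links within $X$. By (a),
$$|X|\le(4m+1)^{20pm}=2^{b/5}<2^h.\tag{3.7}$$

Give the edges independent uniform signs $\epsilon_e$. A link labelled $(e,f)$ may be crossed from tail to head if $\epsilon_e=\epsilon_f=1$, and from head to tail if $\epsilon_e=\epsilon_f=-1$. No other crossing is allowed. Every permitted crossing adds $\epsilon_e\mathbf 1_{\hat e}+\epsilon_f\mathbf 1_{\hat f}$ to the state.

Labels at a state are disjoint, so the number of permitted exits from it is binomial with mean at least $8h$. By Chernoff's bound, this number is below $4h$ with probability at most $\exp(-h)$. By (3.7), we can fix signs for which every state of $X$ has at least $4h$ exits.

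*Step 4: Counting walks.* Fix $x_0\in X$. Consider permitted walks of length $h$ in $X$, starting at $x_0$, whose labels use $2h$ distinct edges. At any step, each previously used edge blocks at most one exit. So there are at least $(2h)^h$ such walks.

A given set $\mathcal E$ of $2h$ edges is used by at most $h^h$ of these walks, because at most $h$ labels at any state lie within $\mathcal E$. At least $2^h$ different sets therefore occur. By (3.7), two walks with different edge sets $\mathcal E,\mathcal E'$ end at the same state.

Apply the linear map $x\mapsto(x_{(i,1)}-x_{(i,2)})_{i\in[m]}$ to their displacements. For a label $(e,f)$, this map sends $\mathbf 1_{\hat e}+\mathbf 1_{\hat f}$ to $\mathbf 1_e-\mathbf 1_f$, since the two edges have the same core. Put $\eta_e=\epsilon_e$ for left edges and $\eta_e=-\epsilon_e$ for right edges. We obtain
$$\sum_{e\in\mathcal E}\eta_e\mathbf 1_e=\sum_{e\in\mathcal E'}\eta_e\mathbf 1_e .$$
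The sign of an edge does not depend on the walk, so common edges cancel. What remains is a nonempty relation among at most $4h\le2b$ edges, with coefficients $\pm1$. All edges have size $r$, so the two signs occur equally often. Let $\mathcal J$ and $\mathcal J'$ be the two sign classes. □

## 3.4 The Sharp Threshold for Sparse Encodings

We can now prove the main theorem.

**Theorem 3.9.** *Fix $0<\alpha<1/2$, let $b=n^{\alpha+o(1)}$, and put $\rho=2(1-\alpha)/(1-2\alpha)$. As $n\to\infty$,*
$$\big(\lceil\rho\rceil-o(1)\big)\frac nb\le\beta(n,b)\le m^*(n,b)\le\psi(n,b)\le\big(\lfloor\rho\rfloor+1\big)\frac nb .$$
*In particular, if $\rho$ is not an integer, all three quantities are asymptotic to $\lceil\rho\rceil n/b$.*

*Proof.* For $r=\lfloor\rho\rfloor+1$, we have
$$(en/b)^2(2b^2/n)^r=n^{2(1-\alpha)-r(1-2\alpha)+o(1)}\to0 .$$
So Lemma 3.4 gives the upper bound for large $n$.

For the lower bound, let $S$ be a smallest resolving set. By the upper bound, we may identify $S$ with a subset of $[m]$, where $m=\lceil(\rho+1)n/b\rceil=n^{1-\alpha+o(1)}$. For each bit $i\in[n]$, let
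$$e_i=\{A\in S:i\in A\}\subseteq[m].$$
Because $S$ is resolving, no admissible pair satisfies $\sum_{i\in J}\mathbf 1_{e_i}=\sum_{i\in J'}\mathbf 1_{e_i}$. In particular, the sets $e_i$ are distinct, so at most $m+1=o(n)$ of them have size 0 or 1.

Now fix an integer $r$ with $2\le r<\rho$. For large $n$, we have $100r\Lambda\le b\le m$. By Proposition 3.8, the number of sets $e_i$ of size $r$ is less than
$$c_r\,b\,(m\Lambda/b)^{r/2}=n^{\alpha+r(1-2\alpha)/2+o(1)}=o(n).$$
All but $o(n)$ bits are therefore active in at least $\lceil\rho\rceil$ training letters. Counting active bits gives
$$b\,|S|=\sum_{i=1}^n|e_i|\ge\lceil\rho\rceil\,(n-o(n)).$$
The middle inequalities are Corollary 3.3. □

**Remark 3.10.** In this range the entropy bound of Theorem 3.6 is asymptotic to $(\rho/2)n/b$, so it misses the truth by a factor of at least two. Theorem 3.9 also improves the lower bound $2n/b$ recorded in [1], for every $\alpha\in(0,1/2)$.

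## 3.5 Noisy Encodings

Gaussian noise almost surely destroys the equal inner products that define twins, so here we need approximate impossibility. As in [13], this requires a limit on the sensitivity of the learner.

**Definition 3.11.** A learner is *$K$-reliable* if, for each word, the following event has probability above $1/2$: the trained function $L(D,\cdot)$ is $K$-Lipschitz on $\mathbb R^{2n}$ and rates that word within $1/4$ of its true rating.

Let $P$ be the orthogonal projection onto the span $V$ of the training letters. Put $P^\perp=I-P$ and
$$\pi(Y)=\big(Pv_Y,\|P^\perp v_Y\|\big)\in V\times\mathbb R .$$

**Lemma 3.12.** *For any encoding, SGD learner and letters $Y,Z$, there is a vector $\tilde w$ such that*
$$L(D,\tilde w)\stackrel d=L(D,w_{YY}),\qquad\|\tilde w-w_{YZ}\|=\|\pi(Y)-\pi(Z)\|.$$
*Suppose also that letters have norm at most $R$, and that $T=\operatorname{diag}(I,T_2)$, where $T_2$ fixes $V$ pointwise and exchanges $v_Y$ and $v_Z$. Then this distance is at most $\sqrt2R\,\|T^\top T-I\|_F$.*

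*Proof.* Choose an orthogonal $O$ that fixes $V$ pointwise and makes $OP^\perp v_Y$ and $P^\perp v_Z$ nonnegative multiples of one vector. By Lemma 2.2, $\tilde w=(v_Y,Ov_Y)$ has the required properties.

For the second claim, put $\zeta=\|T^\top T-I\|_F$. For a unit vector $z\in V$,
$$|\langle z,v_Z-v_Y\rangle|=|\langle T_2z,T_2v_Y\rangle-\langle z,v_Y\rangle|\le\zeta R .$$
Also $P^\perp v_Z=P^\perp T_2P^\perp v_Y$, so $\|P^\perp v_Z\|\le(1+\zeta)\|P^\perp v_Y\|$. The same holds with $Y$ and $Z$ exchanged. Both components of $\pi(Y)-\pi(Z)$ thus have norm at most $\zeta R$. □

The lemma is a counterpart of [13, Theorem 3.4] for random initialization. We combine it with the fact that a large alphabet must contain two letters whose images under $\pi$ are close.

**Theorem 3.13.**

1. *For any encoding of $N$ letters with norms at most $R$, a $K$-reliable SGD learner trained on $m$ letters satisfies $N\le(1+4KR)^{m+1}$.*

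2. *Fix $a>0$ and let $n^{-a}\le\sigma\le n^a$. Encode each $b$-subset $Y$ by $v_Y=\mathbf 1_Y+\sigma g_Y$, where the $g_Y$ are independent standard Gaussian vectors, drawn once. Fix $a'$ sufficiently large in terms of $a$. With probability $1-O(1/n)$ over the noise, the least number of training letters admitting an $n^{a'}$-reliable SGD learner is of order $\log N/\log n$. The constants depend only on $a$ and $a'$, and polynomially many gradient steps suffice.*

*Proof.* (1) Suppose that $\|\pi(Y)-\pi(Z)\|<1/(2K)$ for distinct $Y,Z$, and take $\tilde w$ from Lemma 3.12. Reliability at $w_{YZ}$ gives $L(D,\tilde w)<3/4$ with probability above $1/2$. Reliability at $w_{YY}$ gives $L(D,w_{YY})\ge3/4$ with probability above $1/2$. This contradicts equality in distribution.

The $N$ points $\pi(Y)$ are therefore $1/(2K)$-separated. They lie in a ball of radius $R$ in dimension at most $m+1$. Comparing the volumes of balls of radii $1/(4K)$ and $R+1/(4K)$ proves the claim.

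(2) We may assume that $n$ is large. Gaussian concentration shows that $\|g_Y\|>3\sqrt n$ has probability at most $e^{-2n}$. Since $N\le2^n$, all letters have norm at most $R=\sqrt n(1+3\sigma)$, except with probability $e^{-n}$. Part (1) and $m+1\le2m$ then give the lower bound.

For the upper bound, fix any set $S$ of $m=\lceil2\log N/\log n\rceil+4$ letters and any $A'\in S$. For $Y\ne Z$, each coordinate of $v_Y-v_Z$ lies in $[-\sigma/8,\sigma/8]$ with probability at most $1/8$, independently of the others. So all these differences have norm at least $\sigma/8$, except with probability $N^28^{-n}\le2^{-n}$.

Fix $Y\ne Z$, and condition on values of $g_Y,g_Z,g_{A'}$ for which $\|v_Y-v_Z\|\ge\sigma/8$. For $A\in S\setminus\{Y,Z,A'\}$, the variables $\langle v_A-v_{A'},v_Y-v_Z\rangle$ are independent Gaussians with standard deviation at least $\sigma^2/8$. Each has absolute value below $\gamma:=\sigma^2/(8n)$ with probability at most $1/n$. Hence $S$ fails to be $\gamma$-separating with probability at most
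$$2^{-n}+N^2n^{-(m-3)}\le2^{-n}+1/n .$$
Theorem 3.2 now applies with $M=\lceil400mR^2/\gamma\rceil$. This is bounded by a power of $n$ depending only on $a$, and so are the number of steps and the Lipschitz constant. □

**Remark 3.14.** The noiseless learner of Corollary 3.3 also has a polynomial Lipschitz constant, so the two settings can be compared directly. Under the assumptions of Theorem 3.13, noise divides the required number of letters by a factor of order
$$\frac{\log n}{\mathcal H(b^2/n)}.$$
For fixed $\epsilon>0$, this factor is of order $n/b^2$ when $b\le n^{1/2-\epsilon}$. It is bounded when $n^{1/2+\epsilon}\le b\le n/2$. In the latter range, part (1) shows that no other encoding of polynomial norm can save more than a constant factor either.

# Chapter 4. Conclusions

For SGD learners, the orthogonality behind the one-hot and one-cold theorems is present for every number of active bits. On the full alphabet, it persists until the number of training letters reaches the metric dimension of the Johnson graph. A single shallow network succeeds within a constant factor of that number. For $b=n^{\alpha+o(1)}$ with $0<\alpha<1/2$ and $\rho$ not an integer, it succeeds within a factor $1+o(1)$. No impossibility theorem for the whole class, exact or approximate, can therefore go substantially further.

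For learners of polynomial sensitivity, the results also locate the benefit of noise. It is largest near the one-hot encoding and has fallen to a constant factor once $b\ge n^{1/2+\epsilon}$.

## 4.1 Open Problems

At the exponents $\alpha=1/4,1/3,3/8,\dots$, Theorem 3.9 leaves the leading constant between two consecutive integers. We have not determined the constant for $\alpha\ge1/2$ either.

Our upper bounds use a Gaussian output unit, and we have made no attempt to lower the degree of the polynomial training time. We do not know whether a standard ReLU network attains the same thresholds.

Finally, the experiments in [13] use Adam, whose known invariance is under signed permutations [5]. The reflection in Proposition 2.3 is generally not of this form. Can Adam generalize from asymptotically fewer than $\beta(n,b)$ letters?
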